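# How Little Damping Can FedNew Afford? Sharp Thresholds and Round Lower Bounds for Warm-Started Newton–ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

FedNew estimates a Newton direction, damped by $\alpha I$, with one warm-started ADMM pass of penalty $\rho$. Its theory asks for heavy damping, while its experiments suggest that none is needed. We show how far the damping can be reduced on strongly convex quadratics, with fixed parameters and $m$ passes per Newton step.

With one pass, FedNew converges on every such problem if and only if $\rho\le\frac{1+\sqrt5}{2}\alpha$. No finite number of passes makes damping unnecessary: as $m\to\infty$, the critical ratio $\alpha/\rho$ is $(a_\star+o(1))/m$ for an explicit constant $a_\star\approx2.253$. Without damping, if all local Hessians have spectrum in $[\mu,L]$ and $\kappa=L/\mu$, the best penalty gives a worst-case asymptotic cost of $\Theta(\sqrt\kappa+\kappa/m)$ rounds per digit. One damped pass costs $O(\sqrt\kappa)$.

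All lower bounds use two clients in dimension two. The matching upper bounds hold for any number of clients in any dimension. They come from representing the inner ADMM trajectory as a mixture of scalar damped oscillators.

## 1 Introduction

We study federated minimization of quadratic losses,

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \nabla^2f_i=H_i,\qquad 0\prec\mu I\preceq H_i\preceq LI. \tag{1}
$$

Client $i$ holds $f_i$ and communicates with a parameter server (PS). Newton's method solves (1) in one step, so any further round is the price of not sending the Hessians. Problem (1) also governs the behavior of the method studied here near the optimum of a smooth loss (Section 5).

FedNew (Elgabli et al., 2022) sends $O(d)$ numbers per round. It applies one ADMM pass to the linear system for $(\nabla^2f+\alpha I)^{-1}\nabla f$, moves the model, and keeps the ADMM variables for the next step. Its convergence theorem requires $\alpha>2.5\rho+8L_q^2n/\rho$ for a Lipschitz constant $L_q$. Its experiments are reported to converge for all $\alpha\ge0$.

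The damping cannot be ignored, because only $\alpha=0$ targets the true Newton direction. We ask how small $\alpha$ can be, and whether additional passes can replace it.

### 1.1 Newton-type FL Methods

FedNL (Safaryan et al., 2021) transmits compressed Hessians, and DONE (Dinh et al., 2020) approximates the direction by Richardson iterations. FedNew's particular feature is the primal–dual state that it carries between Newton steps.

The existing theorem for FedNew does not cover (1). Its Lipschitz hypothesis compares the inner gradients at two arbitrary models. Setting both directions to zero in that hypothesis forces $\nabla f_i$ to be constant. We therefore prove sufficiency as well as necessity.

Arjevani and Shamir (2015) proved a round lower bound of order $\sqrt\kappa$ for a broad class of distributed methods. Our bound for undamped FedNew is larger by a factor of order $\sqrt\kappa/m$ when $m\ll\sqrt\kappa$.

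### 1.2 Towards ADMM with a Finite Number of Passes

Giselsson and Boyd (2017) gave the tight contraction factor of ADMM on a fixed problem. Douglas–Rachford iterates spiral on pairs of subspaces (Bauschke et al., 2014), and Poon and Liang (2019) showed that inertia can fail on such spirals. Our counterexamples use this mechanism, since FedNew's warm start acts as inertia. The golden ratio also appears in the classical bound on ADMM's dual step (Glowinski, 1984), which concerns a different parameter.

Schulze Darup and Book (2019) studied a fixed number of warm-started ADMM iterations in a control loop and showed that stabilizing parameters exist. We know of no earlier necessary condition on FedNew's damping, and no threshold as a function of the number of passes.

Our contributions, all for problem (1) with fixed parameters, are the following.

(1) For every $m$, we bound the critical value of $\alpha/\rho$ between $2/(m+\sqrt{m^2+4})$ and $\min\{1,5/m\}$. We determine it exactly for $m=1$, and with its sharp constant as $m\to\infty$ (Theorem 1). None of these values depends on $n$, $d$, $\mu$ or $L$.

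(2) We show that optimally tuned undamped FedNew has worst-case asymptotic cost $\Theta(\sqrt\kappa+\kappa/m)$ rounds per digit (Theorem 2). With one pass, this is the order of gradient descent.

(3) We represent the inner trajectory, for arbitrary noncommuting Hessians, as a mixture of second-order scalar recurrences (Lemma 2). This reduces the matrix problem to one scalar inequality.

The tools behind (3) are classical. Integral representations of this kind are used to bound the properties of composite materials (Golden and Papanicolaou, 1983). The positivity argument is in the spirit of frequency-domain analyses of algorithms (Lessard et al., 2016).

## 2 Framework: FedNew with $m$ Passes

### 2.1 Inner Level: $m$ Passes of ADMM

Fix $\alpha\ge0$ and $\rho>0$. At a model $x$, one pass performs

$$
y_i\leftarrow(H_i+(\alpha+\rho)I)^{-1}(\nabla f_i(x)-\lambda_i+\rho y),\qquad
y\leftarrow\frac1n\sum_iy_i,\qquad
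\lambda_i\leftarrow\lambda_i+\rho(y_i-y). \tag{2}
$$

Each pass takes one communication round. For fixed $x$, the passes converge to $y^\star(x)=(\bar H+\alpha I)^{-1}\nabla f(x)$, where $\bar H=\frac1n\sum_iH_i$.

### 2.2 Outer Level: The Model Update

> **Algorithm 1** (FedNew with $m$ passes; $m=1$ is the original method)
>
> 1. Choose $x^0$, $y$ and $\lambda_1,\dots,\lambda_n$ with $\sum_i\lambda_i=0$.
> 2. For $k=0,1,\dots$:
>    - **clients and PS:** run (2) $m$ times at $x^k$, starting from the current $y$ and $\lambda_i$. Call the resulting direction $y^k$.
>    - **PS:** set $x^{k+1}=x^k-y^k$.

One outer step is an affine map of $(x,y,\lambda)$ with fixed point $(x^\star,0,(\nabla f_i(x^\star))_i)$. Let $r$ be the spectral radius of its linear part.

We call the parameters **safe** if $r<1$ on every instance of (1), for all $n,d,\mu,L$. We call them **divergent** if $r>1$ on some instance with $n=d=2$.

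Dividing $f_i,\lambda_i,\alpha$ by $\rho$ leaves the models unchanged. So, in the lemmas and proofs, we take $\rho=1$. We also translate so that $x^\star=0$, and we subtract $\nabla f_i(x^\star)$ from $\lambda_i$.

## 3 Convergence Analysis

Start (2) from $y=0$, $\lambda=0$ at a fixed model $x$, and write $W(t)x=x-y$ after $t$ passes. Thus $W(0)=I$. Throughout, $\zeta$ is a complex variable and

$$
s=1-\zeta,\qquad A=\alpha+s,\qquad B=\alpha+1/s .
$$

**Lemma 1.** *Let $b=\max\{\frac1{1+\alpha+\mu},\frac{\alpha+L}{1+\alpha+L}\}^m$. The function*

$$
\Phi(\zeta)=I-(1-\zeta)\sum_{j\ge1}W(jm)\zeta^j
$$

*extends analytically from $|\zeta|<1$ to $|\zeta|<1/b$, and $\Phi(1)$ is invertible. A number $z$ with $|z|>b$ is an eigenvalue of the outer step if and only if $\Phi(1/z)$ is singular. Moreover, for $|\zeta|<1$,*

$$
\sum_{t\ge1}W(t)\zeta^t=\frac{\zeta A}{s}(AI+K)^{-1},\qquad K=K_0+\sum_lK_l\frac{B}{B+h_l}, \tag{3}
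$$

*for real symmetric matrices $K_0\succeq\mu I$, $K_l\succeq0$ and numbers $h_l\in[\mu,L]$.*

The proof is in Appendix A.

A **two-mode sequence** is a real sequence with $w(0)=1$ and $w(t+2)=p\,w(t+1)-q\,w(t)$. Its roots $\gamma_1,\gamma_2$ have sum $p$ and product $q$. Put $\chi=2w(1)-p$. The sampled sequence $w(jm)$ is again two-mode, with parameters

$$
p_m=\gamma_1^m+\gamma_2^m,\qquad q_m=q^m,\qquad \chi_m=\chi\sum_{j=0}^{m-1}\gamma_1^j\gamma_2^{m-1-j}. \tag{4}
$$

Call $w$ **admissible** if $|\gamma_1|,|\gamma_2|<1$, $q\ge0$ and $|\chi|\le1-q$. Set $w_0\equiv1$, and for $c>0$ define $w_c$ by the following table.

| Case | $\sum_{t\ge1}w_c(t)\zeta^t$ | $q$ | $p$ | $\chi$ |
|---|---|---|---|---|
| (a) $0<\alpha<1$ | $\dfrac{\zeta(s+\alpha)}{s(s+\alpha)+c(1+\alpha s)}$ | $\dfrac1{(1+\alpha)(1+c)}$ | $(2+\alpha+\alpha c)q$ | $\alpha(1-c)q$ |
| (b) $\alpha\ge1$ | $\dfrac{\zeta}{s+c}$ | $0$ | $\dfrac1{1+c}$ | $\dfrac1{1+c}$ |
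| (c) $\alpha=0$, $\mu L<1$ | $\dfrac{\zeta(s+\beta)}{s(s+\beta)+c}$ | $\dfrac1{1+\beta+c}$ | $(2+\beta)q$ | $\beta q$ |

Here $\beta=(1/L-\mu)/(1+\mu)$.

**Lemma 2.** *Each $w_c$ with $c>0$ is admissible, satisfies $|w_c(t)|\le1$, and has $|\chi_m|\le1-q_m$. For every instance and every unit vector $x\in\mathbb C^d$, there is a probability measure $\nu$ on $[0,\infty)$ such that, for all $t$,*

$$
\int w_c(t)\,d\nu(c)=\begin{cases}x^{\mathsf H}W(t)x&\text{in cases (a) and (b)},\\ (1+\mu)^t\,x^{\mathsf H}W(t)x&\text{in case (c)}.\end{cases}
$$

The proof is in Appendix B. The same measure serves for every $t$, so the representation survives sampling at multiples of $m$.

For a two-mode sequence, define

$$
\psi(\zeta)=1-(1-\zeta)\sum_{j\ge1}w(jm)\zeta^j,
$$

$$
\Delta=1+3q_m+2p_m+\chi_m,\qquad \Gamma=(1-q_m)(1-w(m))-q_m(1-p_m+q_m).
$$

We write $\psi_c$ when $w=w_c$. In particular, $\psi_0=1-\zeta$.

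**Lemma 3.** *Let $w$ be a two-mode sequence with roots in the open unit disc.*

1. *If $\Delta<0$ or $\Gamma<0$, then $\psi$ has a zero in the open unit disc.*
2. *Suppose that $w$ is admissible, $0<\eta\le1$, and*
$$
2\eta(1-4q_m-q_m^2)>1,\qquad \tfrac12(1-q_m-\chi_m)<\eta(1+p_m+q_m). \tag{5}
$$
*Then $\operatorname{Re}\psi(\zeta)>(1-\eta)\operatorname{Re}(1-\zeta)$ for $|\zeta|\le1$. For $\eta=1$, condition (5) holds whenever $q_m\le1/9$ and $\Delta>0$.*

The proof is in Appendix C. For strongly damped sequences, the two parts test the same sign, that of $\Delta$. This is why the resulting threshold is sharp.

All our hard instances belong to the two-client family

$$
H_\pm=\mu I+(L-\mu)a_\pm a_\pm^{\mathsf T},\qquad a_\pm=(\sin\theta,\ \pm\cos\theta)^{\mathsf T}. \tag{6}
$$

**Lemma 4.**

1. *Let $0<\alpha<1$ and $c>0$. If $\psi_c$ has a zero in the open unit disc, then $r>1$ on (6) with $\tan^2\theta=c$, for sufficiently small $\mu$ and large $L$.*
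2. *If $\alpha=0$, $\mu\le1/(20m)$ and $L\ge20m$, then $r>1$ on (6) with $\theta=\pi/(6m)$.*

The proof is in Appendix D.

To state the main theorem, let $\varphi_m=(m+\sqrt{m^2+4})/2$, so that $\varphi_1$ is the golden ratio. Let

$$
D(a,\omega)=e^{a/2}+3e^{-a/2}+4\cos\omega+a\,\frac{\sin\omega}{\omega}.
$$

The function $a\mapsto\inf_{\omega>0}D(a,\omega)$ has a unique positive zero $a_\star$, and $a_\star>\ln9$ (Appendix E). Numerically, $a_\star\approx2.253$; no proof uses this decimal value.

**Theorem 1.** *For Algorithm 1 on strongly convex quadratics, the following hold.*

1. *For every $m$, the parameters are divergent if $\alpha/\rho<1/\varphi_m$, and safe if $\alpha/\rho\ge\min\{1,5/m\}$.*
2. *For $m=1$, they are safe if and only if $\alpha/\rho\ge1/\varphi_1=(\sqrt5-1)/2$.*
3. *For every $\varepsilon>0$ and all sufficiently large $m$, they are safe if $\alpha/\rho\ge(a_\star+\varepsilon)/m$, and divergent if $\alpha/\rho\le(a_\star-\varepsilon)/m$.*

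*Proof.* Appendix E gives the details. The bound $1/\varphi_m$ comes from the sign of $\Gamma$ as $c\to0$. The constant $a_\star$ comes from the sign of $\Delta$, which turns negative when the ADMM spiral makes about half a turn per Newton step. Safety follows from Lemmas 1–3, with a direct argument for part 2. ∎

Safety does not require the inner problem to be solved accurately. For fixed $m$ and $\alpha/\rho$, the contraction factor $b$ tends to $1$ as $L\to\infty$, yet the safe range in Theorem 1 is unaffected.

## 4 Communication Analysis

Undamped FedNew can converge if $\rho$ is adapted to $\mu$ and $L$. We now determine the cost of doing so. Let

$$
T(m,\alpha,\rho)=\sup\ \frac{m}{\ln(1/r)},
$$

where the supremum runs over all instances of (1) with the given $\mu,L$, and $r\ge1$ counts as $+\infty$. This is the worst-case asymptotic number of rounds needed to shrink the error in $(x,y,\lambda)$ by a factor $e$.

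**Theorem 2.** *There is an absolute constant $C$ such that, for all $m\ge1$ and $\kappa=L/\mu\ge1$,*

$$
\max\Big\{\sqrt{2\kappa},\ \frac{\kappa}{20m}\Big\}\ \le\ \inf_{\rho>0}T(m,0,\rho)\ \le\ C\Big(\sqrt\kappa+\frac\kappa m\Big).
$$

*The lower bound holds already for $n=d=2$. In contrast, $T(1,\sqrt{\mu L},\sqrt{\mu L})\le6\sqrt\kappa$.*

*Proof.* Appendix F gives the details. Lemma 4 excludes every penalty between $20m\mu$ and $L/(20m)$. A smaller penalty makes the multipliers slow, and a larger one makes the model slow. For $m\le\sqrt\kappa$, the upper bound uses $\rho=401L/m$ and case (c) of Lemma 2. ∎

Thus, aiming at the exact Newton direction costs a factor of order $\sqrt\kappa$ in the original method. To remove this factor, one needs order $\sqrt\kappa$ passes per Newton step.

## 5 Examples

**Tracking fails too.** FedNew's original guarantee is that $y^k-y^\star(x^k)\to0$. On an instance with $r>1$, for any fixed initial $y$ and $\lambda$ and almost every $x^0$, both $x^k$ and this tracking error are unbounded.

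To see this, take a left eigenvector whose eigenvalue has modulus $r$. Its $x$-component is nonzero, because the inner iteration is a contraction (Appendix A). So the state is unbounded for almost every $x^0$. Bounded models would give a bounded inner state, so $x^k$ is unbounded. Finally,

$$
x^{k+1}=\alpha(\bar H+\alpha I)^{-1}x^k-(y^k-y^\star(x^k)),
$$

and the matrix here has norm below $1$. A bounded tracking error would therefore give bounded models.

**Logistic regression.** For strongly convex $C^3$ losses, the linearization of Algorithm 1 at its fixed point is the quadratic iteration with $H_i=\nabla^2f_i(x^\star)$. Third derivatives drop out because all directions vanish there. Safe parameters therefore give local linear convergence.

Conversely, give client $\pm$ the feature $2\sqrt{L-\mu}\,a_\pm$ once with each label. Let its loss be the mean logistic loss plus $\frac\mu2\|x\|^2$. Then $x^\star=0$, and the local Hessians there are (6). So, for any divergent parameters, some regularized logistic regression with four samples has a linearly unstable optimum.

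## 6 Conclusion and Future Work

On quadratics, FedNew's damping can be lowered to $0.618\ldots\rho$ with one pass and to $(a_\star+o(1))\rho/m$ with many passes, and no further. Removing it leads to a worst-case cost of $\Theta(\sqrt\kappa+\kappa/m)$ rounds per digit under the best fixed penalty.

For each fixed $m\ge2$, we have bracketed the threshold but not computed it. The examples also do not address adaptive parameters or quantized messages, and our guarantees for nonquadratic losses are only local.

# Appendices

## A Proof of Lemma 1

Let $H=\operatorname{diag}(H_1,\dots,H_n)$ and $Ux=(x,\dots,x)/\sqrt n$. Put

$$
P=UU^{\mathsf T},\qquad Q=I-P,\qquad J=P-Q,\qquad R=(H+(1+\alpha)I)^{-1}.
$$

Let $Y$ and $\lambda$ be the stacked local directions and multipliers, each divided by $\sqrt n$. With $v=Uy-\lambda$, one pass reads $Y=R(HUx+v)$ and

$$
v\leftarrow Mv+JRHUx,\qquad M=JR+Q=\tfrac12\big(I+J(2R-I)\big).
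$$

Since $J$ is orthogonal, $\|M\|^m\le b<1$. This is the contraction bound of Giselsson and Boyd (2017). With $N=(I-M)^{-1}JRHU$, Algorithm 1 becomes

$$
v^k=M^mv^{k-1}+(I-M^m)Nx^k,\qquad x^{k+1}=x^k-U^{\mathsf T}v^k, \tag{7}
$$

and $W(t)=I-U^{\mathsf T}(I-M^t)N$.

Substitute $x^k=z^kx$ and $v^k=z^kv$, where $|z|>b$ and $\zeta=1/z$. The first equation of (7) determines $v$ from $x$. The second then says that $x$ is in the kernel of

$$
(1-\zeta)I+\zeta U^{\mathsf T}(I-\zeta M^m)^{-1}(I-M^m)N. \tag{8}
$$

This matrix is analytic for $|\zeta|<1/b$. Expanding the inverse shows that it equals $\Phi(\zeta)$ for $|\zeta|<1$. At $\zeta=1$ it equals $U^{\mathsf T}N=(\bar H+\alpha I)^{-1}\bar H$, since $Nx$ is the fixed point of the inner iteration. This matrix is invertible.

To obtain (3), put $Z_t=Ux-Y_t$ along the trajectory defining $W$. For $t\ge1$,

$$
(H+(1+\alpha)I)Z_t=\alpha Ux+\lambda_{t-1}+UW(t-1)x,\qquad \lambda_t=\lambda_{t-1}-QZ_t,\qquad W(t)x=U^{\mathsf T}Z_t.
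$$

Multiplying by $\zeta^t$ and summing gives

$$
(H+AP+BQ)\sum_{t\ge1}Z_t\zeta^t=\frac{\zeta A}{s}Ux.
$$

Let $(h_l,u_l)$ be orthonormal eigenpairs of $QHQ$ on the range of $Q$. Then $h_l\in[\mu,L]$. Put $K_l=U^{\mathsf T}Hu_lu_l^{\mathsf T}HU/h_l$. Taking a Schur complement gives (3) with

$$
K=\bar H-\sum_l\frac{h_lK_l}{h_l+B},\qquad K_0=\bar H-\sum_lK_l=(U^{\mathsf T}H^{-1}U)^{-1}\succeq\mu I. \qquad∎
$$

## B Proof of Lemma 2

**Admissibility.** Each generating function in the table has the form $(w(1)\zeta-q\zeta^2)/(1-p\zeta+q\zeta^2)$ with the listed parameters. In every case,

$$
0\le q<1,\qquad 0<p<1+q,\qquad |\chi|\le1-q.
$$

The first two conditions put the roots in the open unit disc, so $w_c$ is admissible.

For any admissible sequence, $|\gamma_1|^j+|\gamma_2|^j\le1+q^j$. Pairing the terms with indices $j$ and $m-1-j$ in (4) gives

$$
|\chi_m|\le|\chi|\sum_{j<m}q^j\le1-q_m.
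$$

Hence $|w(m)|=|p_m+\chi_m|/2\le1$ for every $m$.

**An integral representation.** We use the following classical fact (Akhiezer, 1965, Chapter 3). Suppose that $F$ is analytic in the upper half-plane, $\operatorname{Im}F\le0$ there, and $\xi F(\xi)\to1$ as $\xi\to i\infty$. Then

$$
F(\xi)=\int\frac{d\nu(c)}{\xi+c}
$$

for a probability measure $\nu$ on $\mathbb R$. If $F$ also extends analytically, with real values, across $(0,\infty)$, then Stieltjes inversion shows that $\nu$ is supported on $[0,\infty)$.

This applies to $F(\xi)=x^{\mathsf H}(\xi I+G(\xi))^{-1}x$ whenever $G$ has three properties:

- it is analytic with $\operatorname{Im}G\succeq0$ in the upper half-plane;
- it extends analytically across $(0,\infty)$, with positive semidefinite values;
- it is $o(|\xi|)$ as $\xi\to i\infty$.

We find such a $G$ in each case.

**Case (a).** Set $\xi=A/B=s(s+\alpha)/(1+\alpha s)$ and

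$$
G=\frac KB=\frac{K_0}B+\sum_l\frac{K_l}{B+h_l}.
$$

Solving for $s$ gives

$$
s=\frac\alpha2\Big(\xi-1+\sqrt{\xi+c_1}\sqrt{\xi+c_2}\Big),\qquad c_1c_2=1,\quad c_1+c_2=\frac4{\alpha^2}-2.
$$

Since $\alpha<1$, the numbers $c_1,c_2$ are real and positive. With principal square roots, this map sends the upper half-plane into itself and $(0,\infty)$ onto itself.

If $\operatorname{Im}s>0$, then $\operatorname{Im}B<0$, so $\operatorname{Im}G\succeq0$. Also, $G\succeq0$ for $s>0$, and $G$ stays bounded as $\xi\to i\infty$. The right side of (3) is $(\zeta/s)\,\xi(\xi I+G)^{-1}$. The scalar function $(\zeta/s)\,\xi/(\xi+c)$ is the entry in row (a).

**Case (b).** Set $\xi=s$ and $G=sK/A$. The coefficient of $K_0$ is $s/(s+\alpha)$. The coefficient of $K_l$ is a positive multiple of

$$
\frac{s}{s+1/(\alpha+h_l)}\cdot\frac{s+1/\alpha}{s+\alpha}.
$$

Because $0<1/(\alpha+h_l)<1/\alpha\le\alpha$, these coefficients have arguments in $(0,\pi)$ when $\operatorname{Im}s>0$. They are positive for $s>0$ and bounded at infinity. The right side of (3) is $\zeta(sI+G)^{-1}$, which gives row (b).

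**Case (c).** Set $\xi=(s+\mu)(s+1/L)$ and

$$
G=(s+1/L)(K-\mu I)=(s+1/L)(K_0-\mu I)+\sum_lK_l\frac{s+1/L}{1+h_ls}.
$$

The branch

$$
s=-\tfrac12(\mu+1/L)+\sqrt{\xi+\tfrac14(1/L-\mu)^2}
$$

maps the upper half-plane into itself and $(0,\infty)$ onto $(-\mu,\infty)$. Since $h_l\le L$ and $\mu<1/L$, the first two properties of $G$ hold. The third holds because $G=O(|\xi|^{1/2})$.

The right side of (3) is $\zeta(s+1/L)(\xi I+G)^{-1}$. Replacing $\zeta$ by $(1+\mu)\zeta$, and rescaling $c$ by $(1+\mu)^2$, gives row (c).

In all three cases we have an identity of generating functions for small $\zeta>0$. Since $|w_c(t)|\le1$, we may integrate term by term and compare coefficients. ∎

## C Proof of Lemma 3

In this appendix, write $p,q,\chi$ for $p_m,q_m,\chi_m$, and write $w=w(m)$. Summing the series gives

$$
\psi(\zeta)=\frac{1-(p+w)\zeta+(2q+w)\zeta^2-q\zeta^3}{1-p\zeta+q\zeta^2}. \tag{9}
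$$

The denominator has no zeros in the closed unit disc.

**Part 1.** This is the Schur–Cohn–Jury test (Jury, 1964). Write the numerator as $\prod_{i=1}^3(1-z_i\zeta)$. Then

$$
\Delta=\prod_i(1+z_i),\qquad \Gamma=\prod_{i<j}(1-z_iz_j).
$$

The $z_i$ are closed under conjugation. So both products are nonnegative if all $|z_i|\le1$.

**Part 2.** Put

$$
g_\pm=1\pm p+q>0,\qquad \tau=\tfrac12(1-q-\chi).
$$

Admissibility (see Appendix B) and (5) give $0\le\tau<\eta g_+$.

Let $\zeta=e^{-i\vartheta}$, $u=1-\cos\vartheta$ and $\bar u=2-u$. Equation (9) can be written as

$$
\psi=(1-\zeta)+\frac{\frac12g_-(1+\zeta)+\tau(1-\zeta)}{\Omega},\qquad \Omega=\zeta^{-1}-p+q\zeta .
$$

Here

$$
\operatorname{Re}\Omega=g_--(1+q)u=(1+q)\bar u-g_+,\qquad \operatorname{Im}\Omega=(1-q)\sin\vartheta.
$$

Using $\sin^2\vartheta=u\bar u$, we obtain

$$
|\Omega|^2\operatorname{Re}\big[\psi-(1-\eta)(1-\zeta)\big]=\eta u|\Omega|^2+\tfrac12g_-\bar u(g_--2u)+\tau u(2\bar u-g_+)=:\Pi(\tau).
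$$

At $u=0$ this equals $g_-^2>0$. At $u=2$ it equals $2g_+(\eta g_+-\tau)>0$.

Now let $0<u<2$. Since $\Pi$ is affine in $\tau$, it suffices to check $\tau=0$ and $\tau=\eta g_+$. We use $g_-^2/2-g_-u\ge-u^2/2$ in both checks. First, $|\Omega|^2\ge(1-q)^2u\bar u$ gives

$$
\Pi(0)\ge u^2\bar u\big[\eta(1-q)^2-\tfrac12\big]>0,
$$

because $(1-q)^2\ge1-4q-q^2$. Second, the identity

$$
|\Omega|^2-g_+^2+2g_+\bar u=\bar u\big[2(1-q^2)-4qu+2qg_-\big]
$$

and the bound $u\le2$ give

$$
\Pi(\eta g_+)\ge u\bar u\big[2\eta(1-4q-q^2)-1\big]>0.
$$

The minimum principle extends the inequality from the circle to the disc. Finally, $\Delta=2(g_+-\tau)$, and $2(1-4q-q^2)>1$ for $0\le q\le1/9$. ∎

## D Proof of Lemma 4

For (6), let $\mathcal V$ be the plane spanned by $(e_1,e_1)/\sqrt2$ and $(e_2,-e_2)/\sqrt2$. It is invariant under $H$ and $P$. In this basis,

$$
P=\operatorname{diag}(1,0),\qquad H=(h_{ij})=\mu I+(L-\mu)a_+a_+^{\mathsf T}.
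$$

In particular, $e_1$ is an eigenvector of every $W(t)$. So a zero of $\Phi_{11}$ in the open unit disc implies $r>1$.

**Part 1.** We have

$$
Ke_1=\frac{\mu L+h_{11}B}{h_{22}+B}\,e_1\ \longrightarrow\ B\tan^2\theta\;e_1\qquad(\mu\to0,\ L\to\infty).
$$

By (3), the generating function of $W_{11}$ converges to that of $w_c$, locally uniformly in the open disc. The subseries over multiples of $m$ is an average over rotations by $m$th roots of unity, so it converges too. Hence $\Phi_{11}\to\psi_c$ locally uniformly. Since $\psi_c(0)=1$, Hurwitz's theorem gives a zero of $\Phi_{11}$ in the open disc.

**Part 2.** For $\alpha=0$ we have $N=U$, so $W(t)=U^{\mathsf T}M^tU$. Let $E=M^m|_{\mathcal V}$. By Cayley–Hamilton, $W_{11}(t)$ is a two-mode sequence, and

$$
\Gamma=(1-\det E)(1-E_{11})-\det E\,\det(I-E).
$$

On $\mathcal V$, the matrix $R$ is within $1/(20m)$ of the projection onto $a_+^\perp$. Replacing $R$ by this projection turns $M$ into $M_0=\cos\theta\operatorname{Rot}(\theta)$. Both $M$ and $M_0$ have norm at most $1$, so

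$$
\|E-E_0\|\le\tfrac1{20},\qquad E_0=\cos^m\theta\operatorname{Rot}(\pi/6).
$$

Now $\cos^m\theta\ge\cos m\theta=\sqrt3/2$. Hence $(E_0)_{11}\ge3/4$, and the singular values of $E_0$ are at least $\sqrt3/2$. Those of $I-E_0$ are at least $\sin(\pi/6)=1/2$.

Singular values move by at most $1/20$ along the segment from $E_0$ to $E$, so both determinants stay positive. It follows that

$$
E_{11}\ge0.7,\qquad \det E>0.66,\qquad \det(I-E)>0.2 .
$$

Since also $\|E\|<1$, we get $\Gamma<0.34\cdot0.3-0.66\cdot0.2<0$. Lemma 3 completes the proof. ∎

## E Proof of Theorem 1

**Divergence below $1/\varphi_m$.** Lemma 4 covers $\alpha=0$. Let $0<\alpha<1/\varphi_m$ and put $\bar q=(1+\alpha)^{-m}$. We expand row (a) as $c\to0$.

The generating function of $1-w_c(t)$ has derivative, at $c=0$,

$$
\frac{\zeta(1+\alpha s)}{s^2(s+\alpha)}=\frac{\zeta}{\alpha s^2}-\frac{1-\alpha^2}{\alpha^2}\Big(\frac\zeta s-\frac\zeta{s+\alpha}\Big).
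$$

Reading off the coefficient of $\zeta^m$ gives

$$
1-w_c(m)=c\Big[\frac m\alpha-\frac{(1-\alpha^2)(1-\bar q)}{\alpha^2}\Big]+O(c^2).
$$

The roots are $1-c/\alpha+O(c^2)$ and $1/(1+\alpha)+O(c)$. Therefore $q_m=\bar q+O(c)$ and $1-p_m+q_m=cm(1-\bar q)/\alpha+O(c^2)$. Substituting,

$$
\Gamma=c\,\frac{(1-\bar q)^2}{\alpha^2}\,(\alpha^2+m\alpha-1)+O(c^2).
$$

This is negative for small $c>0$, because $1/\varphi_m$ is the positive root of $\alpha^2+m\alpha-1$. Lemmas 3 and 4 give divergence.

**A criterion for safety.** Let $\alpha>0$. Suppose that $q_m\le1/9$ and $\Delta>0$ for all $c>0$. By Lemma 2, for a unit vector $x$ and $|\zeta|<1$,

$$
x^{\mathsf H}\Phi(\zeta)x=\int\psi_c(\zeta)\,d\nu(c).
$$

By Lemma 3, and since $\psi_0=1-\zeta$, every integrand has positive real part on the closed disc except possibly at $\zeta=1$. Fatou's lemma along radii gives $\operatorname{Re}x^{\mathsf H}\Phi(\zeta)x>0$ for $|\zeta|\le1$, $\zeta\ne1$. Since $\Phi(1)$ is invertible, Lemma 1 gives $r<1$.

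**Safety above $\min\{1,5/m\}$.** For $\alpha\ge1$, row (b) has $q_m=0$ and $\Delta>0$, so the criterion applies.

In row (a), if $p_m\ge0$, then $\Delta\ge4q_m>0$ by Lemma 2. Real roots are positive, so we need only consider roots $\sqrt q\,e^{\pm i\vartheta}$ with $\pi/(2m)<\vartheta<\pi/2$. For any such complex pair, (4) gives

$$
p_m=2\sqrt{q_m}\cos m\vartheta,\qquad \chi_m=\alpha(1-c)\sqrt{q\,q_m}\;\frac{\sin m\vartheta}{\sin\vartheta}. \tag{10}
$$

Suppose that $\alpha<1$ and $a:=m\alpha\ge5$. Then $m\ge6$, so $\sin\vartheta\ge3/(2m)$. Also,

$$
q_m\le(1+\alpha)^{-m}\le2^{-a}<\tfrac19,\qquad |1-c|\sqrt{q\,q_m}\le2^{-a/2}.
$$

Cauchy–Schwarz now gives

$$
\Delta\ge1-2^{-a/2}\sqrt{16+4a^2/9}>0 .
$$

This proves part 1.

**One pass.** Let $m=1$ and $\alpha^2+\alpha\ge1$. Take $|\zeta|\le1$ with $\zeta\ne1$, and put $\sigma=\operatorname{Re}s$. Then $0<|s|^2\le2\sigma$. By (3),

$$
\Phi=(sAI+K)(AI+K)^{-1},
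$$

where $AI+K$ has positive definite Hermitian part.

If $\Phi$ is singular, some unit vector $x$ satisfies $sA+x^{\mathsf H}Kx=0$. Since $B/(B+h)=(|B|^2+hB)/|B+h|^2$, this equation has the form

$$
s(s+\alpha)+c_1+c_2(\alpha+1/s)=0,\qquad c_1>0,\ c_2\ge0.
$$

This is impossible for real $s>0$. For nonreal $s$, the imaginary part forces $c_2=|s|^2(2\sigma+\alpha)$. The real part then equals

$$
c_1+4\sigma^2+2\alpha\sigma+2\alpha\sigma|s|^2+(\alpha^2-1)|s|^2\ \ge\ c_1+(\alpha^2+\alpha-1)|s|^2>0 .
$$

So $\Phi$ is invertible on the closed disc. Together with part 1, this proves part 2.

**The constant $a_\star$.** For $0<a<\ln9$ we have $D(a,\pi)<0$. At $a=\ln9$ we have $D(a,\pi)=0$ and $\partial_\omega D(a,\pi)<0$. For $a\ge\ln9$ we have $\partial_aD\ge1-1/\pi$ for all $\omega$.

Thus $\inf_\omega D(a,\omega)$ is continuous, negative on $(0,\ln9]$, and then increases strictly to infinity. It has a unique positive zero $a_\star>\ln9$.

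**Safety for many passes.** By part 1, it suffices to treat $a_\star+\varepsilon\le m\alpha\le5$. In this range, $q_m\le(1+\alpha)^{-m}\le1/9$ for large $m$.

Suppose that $\Delta\le0$ along a sequence with $m\to\infty$, where $\alpha$ and $c$ may depend on $m$. The roots must be complex. Pass to a subsequence on which

$$
m\alpha\to a\ge a_\star+\varepsilon,\qquad m\ln(1+c)\to a'\in[0,\infty].
$$

If $a'=\infty$, then $p_m,q_m\to0$ and $|\chi_m|\le5(1+c)^{-(m-1)/2}\to0$. So $\Delta\to1$, a contradiction.

If $a'<\infty$, then $c\to0$, $\vartheta\to0$ and $\sqrt{q_m}\to e^{-(a+a')/2}$. With $\omega=m\vartheta$, equation (10) gives

$$
\frac{\Delta}{\sqrt{q_m}}=e^{(a+a')/2}+3e^{-(a+a')/2}+4\cos\omega+a\,\frac{\sin\omega}\omega+o(1), \tag{11}
$$

uniformly in $\omega$. The function $e^{t/2}+3e^{-t/2}$ increases for $t\ge\ln3$. So (11) is at least $\inf_\omega D(a,\omega)+o(1)$, which is eventually positive. This is again a contradiction, and the safety criterion applies.

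**Divergence for many passes.** Suppose that some sequence with $m\to\infty$ and $m\alpha\le a_\star-\varepsilon$ is never divergent. By part 1, $\alpha\ge1/\varphi_m$. So, along a subsequence, $m\alpha\to a\in[1,a_\star-\varepsilon]$.

Choose $\omega>0$ with $D(a,\omega)<0$, and set $c=(\omega^2+a^2/4)/m^2$. The roots of $s^2+\alpha(1+c)s+c$ satisfy $ms\to-a/2\pm i\omega$. Since $\gamma=1/(1-s)$, we get $m\vartheta\to\omega$.

The expansion (11), with $a'=0$, gives $\Delta/\sqrt{q_m}\to D(a,\omega)<0$. Lemmas 3 and 4 then give divergence for large $m$, a contradiction. This proves part 3. ∎

## F Proof of Theorem 2

Recall that $\mu$ and $L$ are measured in units of $\rho$; their ratio $\kappa$ is unchanged. For $\alpha=0$ we have $N=U$. Putting $\tilde v^k=Ux^k-v^k$ in (7) gives

$$
x^{k+1}=U^{\mathsf T}\tilde v^k,\qquad \tilde v^k=M^m\big(\tilde v^{k-1}+P\tilde v^{k-1}-P\tilde v^{k-2}\big). \tag{12}
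$$

A nonzero eigenvalue $z$ therefore satisfies $z\tilde v=M^m(I+(1-1/z)P)\tilde v$ with $\tilde v\ne0$. Hence

$$
|z|\le b\max\{1,\ |2-1/z|\}. \tag{13}
$$

**Lower bound.** Take $\theta=0$ in (6). On $\mathcal V$ we have $M=\operatorname{diag}(\frac1{1+\mu},\frac L{1+L})$.

The first coordinate of (12) has characteristic equation $z^2=(1+\mu)^{-m}(2z-1)$. Its roots have modulus $(1+\mu)^{-m/2}$. The second coordinate gives the eigenvalue $(L/(1+L))^m$. Consequently,

$$
T\ge\max\{2/\mu,\ L\}\ge\sqrt{2\kappa}.
$$

If $\mu\le1/(20m)$ and $L\ge20m$, then $T=\infty$ by Lemma 4. If $\mu>1/(20m)$, then $T\ge L=\kappa\mu>\kappa/(20m)$. If $L<20m$, then $T\ge2\kappa/L>\kappa/(10m)$.

**Upper bound for $m\le\sqrt\kappa$.** Choose the penalty so that, after normalization,

$$
L=\frac m{401},\qquad \mu=\frac m{401\kappa}\le\frac1{401m}.
$$

Then $\mu L<1$, $m\beta\ge400$ and $b=(1+\mu)^{-m}\ge0.99$.

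We check (5) with $\eta=3/5$ for every $w_c$ in row (c). We have $q_m\le(1+\beta)^{-m}\le1/401$, which gives the first inequality.

For the second, real roots are positive. In that case $p_m,\chi_m\ge0$, and the inequality follows from $1/2<3/5$.

For complex roots, $1+p_m+q_m\ge(1-\sqrt{q_m})^2\ge0.9$. If $m\le2$, then $\chi_m\ge0$. If $m\ge3$, Taylor's theorem gives $(1+\beta)^{(m+1)/2}\ge(m^2-1)\beta^2/8$, and so

$$
|\chi_m|\le m\beta(1+\beta)^{-(m+1)/2}\le\frac9{m\beta}<0.03 .
$$

In either case, the left side of the second inequality is below $0.52$ and the right side is at least $0.54$.

For a unit vector $x$, put $V(\zeta)=\sum_{j\ge1}b^{-j}x^{\mathsf H}W(jm)x\,\zeta^j$. Lemmas 2 and 3 now give

$$
\operatorname{Re}\big[1-(1-\zeta)V(\zeta)\big]\ge\tfrac25\operatorname{Re}(1-\zeta)\qquad(|\zeta|<1). \tag{14}
$$

Let $z=1/\zeta$ be an eigenvalue with $|z|>b$, and take $x$ in the kernel of $\Phi(\zeta)$. Then $0=x^{\mathsf H}\Phi(\zeta)x=1-sV(b\zeta)$. Put

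$$
\epsilon=1-b,\qquad \sigma=\operatorname{Re}s,\qquad \delta=|\zeta|^2-1.
$$

Since $1-b\zeta=\epsilon+bs$, evaluating (14) at $b\zeta$ gives

$$
\epsilon\Big(1-\frac\sigma{|s|^2}\Big)\ge\frac25(\epsilon+b\sigma). \tag{15}
$$

We have $|s|^2=2\sigma+\delta$ and $|2-\zeta|^2=1+4\sigma+\delta$. So (13) and $|z|>b$ give

$$
(1+\delta)(1+4\sigma+\delta)\ge b^{-2}\ge1+2\epsilon .
$$

Suppose that $\delta\le\epsilon/100$. The last display then forces $\sigma\ge0.49\epsilon$, and therefore $\sigma/|s|^2>0.49$. The left side of (15) is below $0.51\epsilon$, while the right side exceeds $0.59\epsilon$. This is a contradiction.

Thus $r\le\max\{b,(1+\epsilon/100)^{-1/2}\}$. Since $\epsilon\ge m\mu/2$, we conclude that $T=O(1/\mu)=O(\kappa/m)$.

**Upper bound for $m>\sqrt\kappa$.** If $m<4\sqrt\kappa$, enlarge the class by lowering $\mu$ to $L/m^2$. The previous case gives $T=O(m)=O(\sqrt\kappa)$.

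If $m\ge4\sqrt\kappa$, choose the penalty so that $\mu=1/L=\kappa^{-1/2}$. Then $b\le2^{-m/\sqrt\kappa}\le1/16$. By (13), $|z|^2\le b(2|z|+1)$. This forces $|z|<1$, and then $|z|^2\le3b\le\sqrt b$. Hence $T\le4\sqrt\kappa/\ln2$.

**One damped pass.** After normalization, $\alpha=1$ and $\mu=1/L=\kappa^{-1/2}$. Also $1/b\ge1+\mu/2$. By (3),

$$
\Phi=(sI+\tilde K)(I+\tilde K)^{-1},\qquad \tilde K=\frac{K_0}{1+s}+\sum_l\frac{K_l}{1+(1+h_l)s}.
$$

On the disc $|\zeta|\le1+\mu/5$, we have

$$
\operatorname{Re}s\ge-\frac\mu5,\qquad \operatorname{Re}\frac1{1+s}\ge\frac1{3+\mu/5}>\frac14,\qquad \operatorname{Re}\big(1+(1+h_l)s\big)\ge\frac35 .
$$

So the Hermitian part of $\tilde K$ is at least $\mu I/4$, and both factors of $\Phi$ are invertible. By analytic continuation, the factorization holds on this whole disc. Lemma 1 gives $r<(1+\mu/5)^{-1}$, and therefore $T\le5\sqrt\kappa+1\le6\sqrt\kappa$. ∎
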